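# Linear-Time Ripple Mechanisms for Discrete and Private Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The ripple mechanisms of Joseph, Kulesza, Wang, and Yu achieve pure $\varepsilon$-differential privacy with integer noise fitted to the statistic being released. In dimension $d$, with contribution bound $k$ and constant $\varepsilon$, their samplers take expected time $O(d^3k^2)$ for sum, $O(d^4k^2)$ for count, and $O(d^2\log d)$ for vote with an enlarged sensitivity set. We sample the same three distributions exactly in $O(d)$ expected unit-cost operations, uniformly in $k$ and $\varepsilon$. For rational $\varepsilon$, our samplers can run on fair coins with expected bit complexity near-linear in $d$. For sum and count, given unit-cost factorials, we also generate individual noise coordinates on demand in expected time sublinear in $d$.

## 1. Introduction

A differentially private algorithm (Dwork et al., 2006b) must hide every change that one record can cause. The $K$-norm mechanism (Hardt and Talwar, 2010) does so with continuous noise shaped like the convex hull of these changes. For integer statistics, integer noise can be more accurate, and it can be generated without the floating-point errors that are known to leak data (Mironov, 2012).

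Joseph et al. (2026) proposed the *ripple mechanism* as an integer counterpart of the $K$-norm mechanism. It gives a noise vector mass proportional to $e^{-\varepsilon n}$, where $n$ is the fewest record insertions and deletions that produce the vector. Their samplers compute the normalizing constant and then scan the layers $n=0,1,2,\ldots$, counting each one exactly. This is expensive: when $k$ is proportional to $d$, their bound for count is $O(d^6)$.

We show that exact counting can be avoided, and that ripple noise then has the same asymptotic cost as independent noise on each coordinate.

### 1.1. Contributions

We treat the three problems of Joseph et al. (2026). Each releases the sum of the records, which come from a domain $\mathcal X$ given below. Here $1\le k\le d$.

1. **Sum.** $\mathcal X=\{x\in\{-1,0,1\}^d:\|x\|_1\le k\}$.
2. **Count.** $\mathcal X=\{x\in\{0,1\}^d:\|x\|_1\le k\}$.
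3. **Vote.** $\mathcal X$ consists of the permutations of $(0,\ldots,d-1)$, with $d\ge2$.

Their mechanisms are denoted $\mathcal R_{\rm SUM}$, $\mathcal R_{\rm COUNT}$, and $\mathcal R'_{\rm VOTE}$. The prime indicates that the Vote domain is enlarged to all lattice points of its convex hull. Their respective runtimes for constant $\varepsilon$ are $O(d^3k^2)$, $O(d^4k^2)$, and $O(d^2\log d)$, and we know of no later improvement.

Our first three theorems also count operations at unit cost (Section 2). All implied constants are absolute.

**Theorem 1 (Section 4)** *For all $k$ and $\varepsilon>0$, there is an exact sampler for $\mathcal R_{\rm SUM}$ with expected runtime $O(d)$.*

**Theorem 2 (Section 5)** *For all $k$ and $\varepsilon>0$, there is an exact sampler for $\mathcal R_{\rm COUNT}$ with expected runtime $O(d)$.*

**Theorem 3 (Section 6)** *For all $\varepsilon>0$, there is an exact sampler for $\mathcal R'_{\rm VOTE}$ with expected runtime $O(d)$.*

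These bounds are optimal for samplers that write out all $d$ coordinates. The distributions are unchanged, so their privacy and error are too. Like Joseph et al., we do not sample the unenlarged Vote mechanism.

The speedup does not depend on unit-cost arithmetic with huge or infinitely precise numbers.

**Theorem 4 (Section 7)** *If $\varepsilon$ is a ratio of positive $b$-bit integers, all three mechanisms can be sampled exactly from fair coins in $d\,(b+\log 2d)^{O(1)}$ expected bit operations on a random-access machine.*

Finally, linear time is unnecessary when only part of a large Sum or Count release is read.

**Theorem 5 (Section 7)** *Suppose factorials also have unit cost, and let $\ell=\log(2d+d/\varepsilon)$. Any $Q$ adaptively chosen coordinates of one $\mathcal R_{\rm SUM}$ noise vector can be generated, with exactly the right joint distribution, in expected time $O(\ell^2+Q\ell)$. The same holds for $\mathcal R_{\rm COUNT}$ with additional expected time $O(\sqrt d\log^2 2d)$.*

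### 1.2. Related Work

The closest work is Joseph et al. (2026), whose definitions and descriptions of the layers we use. Joseph and Yu (2024) sampled the continuous $K$-norm mechanisms for these problems in roughly quadratic time. Canonne et al. (2020) sampled discrete Laplace and Gaussian noise exactly from fair coins. Pagh and Sejer (2026) generated correlated Gaussian noise on demand.

Several of our tools come from random generation.

- Conditioning tilted independent variables is Boltzmann sampling (Duchon et al., 2004). Drawing one part of an object and then completing it is probabilistic divide-and-conquer (Arratia and DeSalvo, 2016). The part we draw last is a Bernoulli component, a device from local limit theory (McDonald, 1979).
- We locate a mode from inexact values with Algorithm 3 of Belloni et al. (2015), and surround it with a dyadic envelope like those of Chewi et al. (2022).
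- Theorem 5 performs its rejections on a small summary of the output, as do Devroye (2012) and Bodini and Durand (2026). It also uses the independent binary digits of geometric variables (Dwork et al., 2006a).
- For Vote, our decomposition recovers the count of permutohedron lattice points by forests (Stanley, 1991). Its cyclic shift is related to the work of Claesson et al. (2023) on score sequences and to the decoder of McKilliam et al. (2008) for the lattice $A_n^*$.

## 2. Preliminaries

**Definition 6 (Dwork et al. (2006b))** *A mechanism $\mathcal M$ is $\varepsilon$-differentially private if $\mathbb P[\mathcal M(X)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(X')\in E]$ for every event $E$ and all databases $X,X'$ related by adding or removing one record.*

Throughout, $q=e^{-\varepsilon}$. We write $a\lesssim a'$ if $a\le Ca'$ for an absolute constant $C$, and $a\asymp a'$ if this holds in both directions. Our algorithms contain a few absolute constants, which can be computed from the proofs. Outside Theorem 4, arithmetic, comparisons, floors, $\exp$, $\log$, and uniform draws have unit cost.

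**Definition 7** *Let $\Omega$ be a countable set with weights $w$, equal to 1 unless specified. A* trial for $\Omega$ with bound $U$ *returns each $\omega\in\Omega$ with probability exactly $w(\omega)/U$ and otherwise fails.*

A trial succeeds with probability $w(\Omega)/U$. Repeating it until success yields an exact sample proportional to $w$, and multiplies its expected cost by $U/w(\Omega)$.

We use the following extension to $\mathbb Z^p$ of an inequality of Klartag and Lehec (2019). Floors and ceilings act on each coordinate.

**Lemma 8 (Halikias et al. (2021), a case of Theorem 1.2)** *Suppose $f_1,f_2,f_3:\mathbb Z^p\to[0,\infty)$ satisfy*
$$f_1(s)f_2(s')\le f_3\big(\lfloor (s+s')/2\rfloor\big)\,f_3\big(\lceil (s+s')/2\rceil\big)$$
*for all $s,s'$. Then $(\sum f_1)(\sum f_2)\le(\sum f_3)^2$.*

## 3. Ripple Mechanisms

**Definition 9 (Joseph et al. (2026))** *For Sum and Count, let the ball $B(n)$ be the set of sums of $n$ elements of $\mathcal X\cup-\mathcal X$. For Vote, let $\Pi$ be the convex hull of $\mathcal X$, and let $B(n)$ be the set of lattice points that are sums of $n$ elements of $\Pi\cup-\Pi$. The* level *of $x$ is the least $n$ with $x\in B(n)$. The ripple mechanism adds noise supported on $\bigcup_n B(n)$, with mass proportional to $q^{{\rm level}(x)}$ at $x$.*

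Joseph et al. show that these mechanisms are $\varepsilon$-differentially private.

### 3.1. Sampling

Give each pair $(n,x)$ with $x\in B(n)$ the weight $q^n$. For Sum the balls are nested, so the pairs containing $x$ have total weight $q^{{\rm level}(x)}/(1-q)$. For Vote the total is $q^{{\rm level}(x)}/(1-q^2)$, as Section 6 shows. In both cases we can sample a pair and discard its radius $n$. Count will reduce to Sum.

Constant-factor estimates of the ball sizes suffice for choosing the radius. The next lemma is proved in Section 8.

**Lemma 10** *Let $p\ge1$ be an integer. Let $V(0),V(1),\ldots$ be positive, nondecreasing, and log-concave, with $V(2n)\le3^pV(n)$. Suppose $V\le\hat V\le KV$ for a known constant $K$. With $O(\log2p)$ evaluations of $\hat V$ and as many other operations, we can construct a function $F$ and its total $U$ such that*
$$F(n)\ge q^n\hat V(n)\quad\text{for all }n,\qquad U=\sum_nF(n)=O_K\Big(\sum_nq^nV(n)\Big).$$
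*Evaluating $F$ and sampling from $F/U$ each take time $O(\log 2p)$.*

Suppose that each $B(n)$ has a trial with bound $\hat V(n)$. The following is then a trial for the weighted pairs with bound $U$.

> **Algorithm 1: Pair Trial**
> 1. Draw $n$ with probability $F(n)/U$.
> 2. Continue with probability $q^n\hat V(n)/F(n)$, and otherwise fail.
> 3. Run the trial for $B(n)$. If it returns $x$, return $(n,x)$.

## 4. Sum Ripple Mechanism

We keep $k$ fixed and allow any dimension $p\ge0$, including $p<k$, since Count needs this generality. Define
$$g(x)=\max\{\|x\|_\infty,\lceil\|x\|_1/k\rceil\},\qquad B_p(n)=\{x\in\mathbb Z^p:g(x)\le n\},$$
$$V_p(n)=|B_p(n)|,\qquad W_p=\sum_{n\ge0}q^nV_p(n).$$

The Sum level of $x$ is $g(x)$ (Joseph et al., 2026, Lemma 15). Indeed, at least $g(x)$ records are necessary. They also suffice: list the $\|x\|_1$ signed units of $x$ coordinate by coordinate and deal them cyclically to $g(x)$ records. Proofs for this section are in Section 9.

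### 4.1. Growth of the Balls

In partial-sum coordinates, the balls are compatible with the rounded midpoints of Lemma 8. This gives the regularity that Lemma 10 requires.

**Lemma 11** *For $p\ge1$, the sequence $V_p(n)$ is nondecreasing and log-concave in $n$, and $V_p(2n)\le3^pV_p(n)$.*

### 4.2. Sampling Uniformly From a Ball

Fix $p,n\ge1$ and put $t=nk$. For a parameter $\gamma>0$, set
$$\lambda=\frac{\gamma}{1+\gamma},\qquad \zeta=\sum_{y=-n}^n\lambda^{|y|},\qquad m=\Big\lceil\frac{\min(n,\gamma)}2\Big\rceil,\qquad \tau^2=p\lambda m^2+\gamma(1+\gamma).$$
Let $Y_1,\ldots,Y_p$ be independent with mass $\lambda^{|y|}/\zeta$ on $\{-n,\ldots,n\}$. Let $G$ be independent of them, with mass $(1-\lambda)\lambda^j$ on $j\ge0$. Write
$$S=\|Y\|_1+G,\qquad \rho=\mathbb P[0\le Y_1<2m].$$
Every $x\in B_p(n)$ satisfies $\mathbb P[Y=x,S=t]=(1-\lambda)\lambda^t\zeta^{-p}$. Therefore
$$V_p(n)=\frac{\zeta^p}{(1-\lambda)\lambda^t}\,\mathbb P[S=t].\tag{1}$$

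Waiting for the event $S=t$ would be too slow. We instead leave one binary choice undecided in many of the coordinates, and use these choices together with $G$ to hit $t$.

**Lemma 12** *For every $\gamma>0$, we have $\rho\ge1/10$, and $B_p(n)$ has an $O(p)$-time trial with bound*
$$\frac{12\,\zeta^p}{\rho\,\tau\,(1-\lambda)\lambda^t}.\tag{2}$$
*Its success probability is $\rho\tau\,\mathbb P[S=t]/12$. In particular, $\mathbb P[S=t]\le120/\tau$.*

The trial succeeds with constant probability whenever $S$ is roughly centered at $t$.

**Lemma 13** *There is an absolute $c_0>0$ such that $|\mathbb ES-t|\le c_0\tau$ implies $\mathbb P[S=t]\gtrsim1/\tau$. A value of $\gamma$ satisfying this condition can be found deterministically in time $O(\log2p)$.*

### 4.3. Sampler Runtime

Let $\hat V_p(n)$ be (2) at the value of $\gamma$ found by Lemma 13, and let $\hat V_p(0)=1$. Then $V_p\le\hat V_p\lesssim V_p$. By Lemma 11, we may apply Lemma 10 and Algorithm 1.

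**Corollary 14** *For $p\ge1$, we can compute in time $O(\log^22p)$ a number $U_p$ with $W_p\le U_p\lesssim W_p$. The weighted Sum pairs in dimension $p$ have an $O(p)$-time trial with bound $U_p$.*

Repeating this trial with $p=d$ proves Theorem 1. In dimension zero we put $U_0=W_0=1/(1-q)$, and the trial always returns the empty vector.

## 5. Count Ripple Mechanism

Let $x_+$ and $x_-$ be the positive and negative parts of $x$. The Count level of $x$ is $g(x_+)+g(x_-)$ (Joseph et al., 2026, Lemma 32). Indeed, the inserted records must sum to at least $x_+$ and the deleted records to at least $x_-$, and cyclic dealing attains both bounds. Proofs for this section are in Section 10.

### 5.1. Reducing Count to Sum

**Lemma 15** *Draw $p\in\{0,\ldots,d\}$ with probability proportional to $\binom dpW_pW_{d-p}$, and draw a uniform $p$-subset $A\subseteq[d]$. Let $u\in\mathbb Z^A$ and $v\in\mathbb Z^{[d]\setminus A}$ be independent Sum noise vectors. The vector with entries $|u_i|$ on $A$ and $-|v_i|$ elsewhere has the Count noise distribution.*

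### 5.2. Sampling the Split

We replace the unknown weights of $p$ by
$$T_p=\binom dpU_pU_{d-p}.$$
Computing all of them with Corollary 14 would take time $O(d\log^2 2d)$. The next lemma lets us start from only $O(\sqrt d)$ of them. It holds because one value of $\gamma$ works for many nearby dimensions.

**Lemma 16** *There is an absolute $c_1\in(0,1/2]$ with the following property. Let $p_0\le p\le p_1$ be integers with $p\ge1$ and $p_1-p_0\le c_1\sqrt p$. If $p=(1-\theta)p_0+\theta p_1$ with $\theta\in[0,1]$, then $W_p\lesssim W_{p_0}^{1-\theta}W_{p_1}^{\theta}$.*

**Lemma 17** *Given constant-time access to the coefficients $\binom dp$, we can draw $p$ with probability exactly proportional to $T_p$ in expected time $O(\sqrt d\log^22d)$.*

### 5.3. Runtime

Tabulate the binomial coefficients in time $O(d)$. Draw $p$ using Lemma 17, and run the trials of Corollary 14 in dimensions $p$ and $d-p$. If either fails, restart with a new $p$.

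Given $p$, both trials succeed with probability $W_pW_{d-p}/(U_pU_{d-p})\gtrsim1$. This factor also turns $T_p$ into the weight required by Lemma 15. Combining the two outputs as in that lemma proves Theorem 2.

## 6. Vote Ripple Mechanism

Since $\Pi$ is convex and $-\Pi=\Pi-(d-1)\mathbf 1$,
$$B(n)=\bigsqcup_{i=0}^n\big((n\Pi\cap\mathbb Z^d)-i(d-1)\mathbf 1\big).\tag{3}$$
The union is disjoint because its $i$th part has coordinate sum $(n-2i)\binom d2$. For the same reason, balls whose radii have opposite parity are disjoint. Also $B(n)\subseteq B(n+2)$, so $x$ lies in exactly the balls of radii ${\rm level}(x),{\rm level}(x)+2,\ldots$, as Section 3.1 requires.

It remains to sample the lattice points of $n\Pi$ for $n\ge1$. Proofs are in Section 11.[^1]

[^1]: Joseph et al. (2026) use a tiling by half-open parallelotopes here. Their Lemma 72 states it without the necessary translations: for $d=3$, the point $e_1-e_3$ lies in two of the untranslated pieces. We do not use this tiling. Our target is the distribution specified by their Definition 40.

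### 6.1. Decomposing the Lattice Points

**Definition 18** *Fix $n\ge1$, and write $y(I)=\sum_{i\in I}y_i$. For $A\subseteq[d]$, let $\Gamma(A)$ be the set of $y\in\mathbb Z^A$ such that $y(I)\ge n\binom{|I|}2$ for all $I\subseteq A$, with equality for $I=A$. A set $I$ is* tight *if equality holds for it. The vector $y$ is* anchored *if every nonempty tight set contains $\min A$.*

By the inequality description of the permutohedron (Rado, 1952), $\Gamma([d])=n\Pi\cap\mathbb Z^d$. Every such point splits uniquely into anchored pieces.

**Lemma 19** *Partition $[d]$ into blocks $A_1,\ldots,A_c$, listed in decreasing order of their minima, and choose an anchored $y^{(j)}\in\Gamma(A_j)$ for each $j$. For $i\in A_j$, put*
$$y_i=y_i^{(j)}+n(|A_1|+\cdots+|A_{j-1}|).$$
*This is a bijection from all such choices onto $\Gamma([d])$.*

Anchored vectors correspond in turn to vectors of residues, which are easy to sample.

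**Lemma 20** *If $|A|=s\ge1$, then $\Gamma(A)$ has $n^{s-1}s^{s-2}$ anchored vectors, and one can be sampled uniformly in expected time $O(s)$.*

### 6.2. Sampling Uniformly From a Ball

We obtain the partition from a random tree and correct its distribution with one rejection step.

**Lemma 21** *For $n\ge1$, the Vote ball $B(n)$ has a trial with bound $\hat V(n)=(n+1)(nd+2)^{d-1}/d$. It takes expected time $O(d)$ and succeeds with probability at least $e^{-2}$.*

### 6.3. Runtime

The sequence $n\mapsto\hat V(n+1)$ is a product of $d$ positive increasing affine functions. It is therefore log-concave, and doubling $n$ multiplies it by at most $2^d$. Apply Lemma 10 to this sequence with $p=d$ and $K=1$, and call the result $F'$.

Put $\hat V(0)=F(0)=1$, and $F(n)=qF'(n-1)$ for $n\ge1$. Then $F(n)\ge q^n\hat V(n)$, and Lemma 21 gives $\sum_nF(n)\lesssim\sum_nq^n|B(n)|$. Algorithm 1 thus takes expected time $O(d)$ and succeeds with constant probability. This proves Theorem 3.

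## 7. Fair Coins and Coordinate Queries

Every probability used by our samplers has an explicit formula. We can therefore make each random choice exactly, computing only as many digits as that choice needs. This leads to Theorem 4.

For Theorem 5, the acceptance test of Lemma 12 depends only on $O(\log^2(n+2))$ counts of binary digits. We draw those counts directly and assign digits to a coordinate only when it is requested. Section 12 proves both theorems.

## References

R. Arratia and S. DeSalvo. Probabilistic divide-and-conquer: a new exact simulation method, with integer partitions as an example. *Combinatorics, Probability and Computing*, 2016.

A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.

O. Bodini and F. Durand. Entropic sampling of exact-size context-free trees in linear time. arXiv:2612.02661, 2026.

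C. Canonne, G. Kamath, and T. Steinke. The discrete Gaussian for differential privacy. *NeurIPS*, 2020.

S. Chewi, P. Gerber, C. Lu, T. Le Gouic, and P. Rigollet. Rejection sampling from shape-constrained distributions in sublinear time. *AISTATS*, 2022.

A. Claesson, M. Dukes, A. F. Franklín, and S. Ö. Stefánsson. Counting tournament score sequences. *Proceedings of the AMS*, 2023.

L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

L. Devroye. Simulating size-constrained Galton–Watson trees. *SIAM Journal on Computing*, 2012.

P. Duchon, P. Flajolet, G. Louchard, and G. Schaeffer. Boltzmann samplers for the random generation of combinatorial structures. *Combinatorics, Probability and Computing*, 2004.

C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: privacy via distributed noise generation. *EUROCRYPT*, 2006a.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006b.

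D. Halikias, B. Klartag, and B. Slomka. Discrete variants of Brunn–Minkowski type inequalities. *Annales de la Faculté des Sciences de Toulouse*, 2021. arXiv:1911.04392.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

S. Hoggar. Chromatic polynomials and logarithmic concavity. *Journal of Combinatorial Theory B*, 1974.

M. Joseph, A. Kulesza, Y. Wang, and A. Yu. Ripple mechanisms for discrete and private statistics. *COLT*, PMLR 336:3856–3903, 2026.

M. Joseph and A. Yu. Some constructions of private, efficient, and optimal $K$-norm and elliptic Gaussian noise. *COLT*, 2024.

B. Klartag and J. Lehec. Poisson processes and a log-concave Bernstein theorem. *Studia Mathematica*, 2019.

D. McDonald. On local limit theorem for integer-valued random variables. *Theory of Probability and Its Applications*, 1979.

R. McKilliam, I. V. L. Clarkson, W. Smith, and B. Quinn. A linear-time nearest point algorithm for the lattice $A_n^*$. *ISITA*, 2008.

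I. Mironov. On significance of the least significant bits for differential privacy. *CCS*, 2012.

R. Pagh and S. Sejer. A fast Gaussian mechanism under continual observation, with applications. arXiv:2606.11760, 2026.

R. Rado. An inequality. *Journal of the London Mathematical Society*, 1952.

R. Stanley. A zonotope associated with graphical degree sequences. *The Victor Klee Festschrift*, 1991.

X. Wang, L. Wang, and Y. Wu. An optimal algorithm for Prufer codes. *Journal of Software Engineering and Applications*, 2009.

## 8. Proofs From Section 3

**Proof of Lemma 10.** Let $\Delta=\lceil1/\varepsilon\rceil$, so that $q^\Delta\le1/e$ and $q^{\Delta-1}\ge1/3$. Put
$$a_j=q^{j\Delta}V(j\Delta),\qquad \hat a_j=q^{j\Delta}\hat V(j\Delta).$$
The sequence $a_j$ is log-concave. For $j\ge6p$, this gives
$$a_{j+1}/a_j\le(a_{6p}/a_{3p})^{1/(3p)}\le3^{1/3}/e<2/3.\tag{4}$$

*Finding an approximate mode.* Let $f$ and $\hat f$ interpolate $\log a_j$ and $\log\hat a_j$ linearly. Then $f$ is concave and $0\le\hat f-f\le\kappa$, where $\kappa=\log K$.

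We maintain an interval containing all maximizers of $f$, initially $[0,6p]$. Let $z_1<z_2<z_3$ cut it into quarters. If $\hat f(z_i)>\hat f(z_j)+\kappa$ for some $i,j$, then $f(z_i)>f(z_j)$, and we discard the side of $z_j$ not containing $z_i$. We stop when there is no such pair or when the interval has length at most 1. This takes $O(\log2p)$ rounds.

If there is no such pair, the three values of $f$ differ by at most $2\kappa$, and concavity gives $\max f\le f(z_2)+4\kappa$. If the interval is short, an integer maximizer is within $1/2$ of $z_2$. In both cases, one of the indices $\lfloor z_2\rfloor,\lceil z_2\rceil$ has $a_j\ge K^{-4}\max_i a_i$.

Let $j^*$ be whichever of these indices has the larger $\hat a_j$. Then $a_{j^*}\ge K^{-5}\max_i a_i$. By log-concavity,
$$a_i\ge\min(a_{j^*},a_j)\ge K^{-5}a_j\quad\text{whenever $i$ lies between $j^*$ and $j$.}\tag{5}$$

*Building the envelope.* For $0\le j\le6p$, define two indices on the same side of $j^*$ as $j$. The index $j'$ is obtained by rounding the distance $|j-j^*|$ down to a power of two, with distance zero left unchanged. The index $j''$ is at distance $\lfloor|j-j^*|/2\rfloor$. By (5),
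$$a_j\le K^5a_{j'}\le K^{10}a_{j''}.$$
Each index equals $j''$ for at most three values of $j$.

Set $b_j=K^5\hat a_{j'}$ for $j\le6p$, and $b_j=(2/3)^{j-6p}\hat a_{6p}$ for $j>6p$. The last display and (4) give $b_j\ge a_j$ and $\sum_jb_j\le(3K^{11}+2K)\sum_ja_j$. Define
$$F(n)=3K\,b_{\lceil n/\Delta\rceil}.$$

Since $V$ is nondecreasing,
$$a_{\lfloor n/\Delta\rfloor}/3\le q^nV(n)\le3a_{\lceil n/\Delta\rceil}.$$
The upper bound shows that $F(n)\ge q^n\hat V(n)$. The lower bound shows that $\Delta\sum_ja_j\le3\sum_nq^nV(n)$. Together with $U\le3K\Delta\sum_jb_j$, this bounds $U$.

Finally, $F$ consists of $O(\log2p)$ constant pieces and a geometric tail. So it can be built, summed, evaluated, and sampled in the stated time. ∎

For later use, the geometric tail implies that a radius drawn from $F/U$ satisfies
$$\mathbb P[n>(6p+j)\Delta]\le(2/3)^j\qquad(j=0,1,\ldots).\tag{6}$$

## 9. Proofs From Section 4

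**Proof of Lemma 11.** Monotonicity is immediate. Halving each coordinate and rounding toward zero maps $B_p(2n)$ into $B_p(n)$, with at most $3^p$ preimages per point.

For log-concavity, let $w_n(0)=1$, let $w_n(y)=2$ for $1\le y\le n$, and let $w_n$ vanish elsewhere. With $s_0=0$, define
$$f_n(s)=\mathbf 1[s_p\le nk]\prod_{i=1}^pw_n(s_i-s_{i-1}),\qquad s\in\mathbb Z^p.$$
Grouping vectors by the partial sums of their absolute values shows that $\sum_s f_n(s)=V_p(n)$.

Let $n\ge1$ and suppose $f_{n-1}(s)f_{n+1}(s')>0$. Both rounded midpoints of $s$ and $s'$ have last coordinate at most $nk$.

Let $y,y'$ be the $i$th increments of $s,s'$. The $i$th increments of the two rounded midpoints sum to $y+y'$, and each is within $1/2$ of $(y+y')/2$. They are therefore the floor and ceiling of $(y+y')/2$, in some order, and lie in $[0,n]$. If $y+y'\ge2$, neither is zero. If $y+y'\le1$, they equal $y,y'$ in some order. In both cases their $w_n$-weights have product at least $w_{n-1}(y)w_{n+1}(y')$.

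Lemma 8 now gives $V_p(n-1)V_p(n+1)\le V_p(n)^2$. ∎

The next two proofs share some estimates. The definition of $m$ gives $2m-1\le n$ and $m-1<\gamma/2$. Hence $\lambda^{m-1}\ge1-(m-1)/(1+\gamma)\ge1/2$, and
$$\frac m2\le\sum_{y=0}^{m-1}\lambda^y\le\zeta\le1+2\min(n,\gamma)\le5m.\tag{7}$$
In particular, $\rho\ge1/10$.

Let $I=\{i:0\le Y_i<2m\}$. For $i\in I$, write $Y_i=R_i+m\xi_i$ with $0\le R_i<m$ and $\xi_i\in\{0,1\}$. For $i\notin I$, put $R_i=Y_i$. Given $(I,R)$, the $\xi_i$ are independent Bernoulli variables with mean
$$\beta=\frac{\lambda^m}{1+\lambda^m}\in\Big[\frac\lambda4,\frac12\Big].$$
It follows that ${\rm Var}\,|Y_1|\ge\rho m^2\beta(1-\beta)\gtrsim\lambda m^2$.

In the other direction, (7) gives $\mathbb E|Y_1|^j\le(4\lambda/m)\sum_{y=1}^ny^j\lambda^{y-1}$. If $n\le\gamma$, then $n\le2m$. Otherwise $\gamma\le2m$, so $\lambda\le1-1/(3m)$. Either way, the sum is $O(m^{j+1})$ for $j\le4$. Since ${\rm Var}\,G=\gamma(1+\gamma)$, we conclude that
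$$\mathbb E|Y_1|^j\lesssim\lambda m^j\quad(1\le j\le4),\qquad {\rm Var}\,S\asymp\tau^2.\tag{8}$$

> **Algorithm 2: Sum Ball Trial**
> 1. Draw $J+1\sim{\rm Bin}(p+1,\rho)$, and fail if $J=-1$. Draw $(I,R)$ from its law given $|I|=J$.
> 2. Put $r=t-\|R\|_1$ and $\alpha=\tau(J+1)/(12(p+1))$. Let $H$ denote a ${\rm Bin}(J,\beta)$ variable.
>    - (a) If $\gamma(1+\gamma)\ge p\lambda m^2$, draw $h$ from the law of $H$. Continue with probability $\alpha\,\mathbb P[G=r-mh]$, and otherwise fail.
>    - (b) Otherwise, draw $G'$ from the law of $G$ given $G\equiv r\pmod m$, and put $h=(r-G')/m$. Continue with probability $\alpha\,\mathbb P[G\equiv r\ ({\rm mod}\ m)]\,\mathbb P[H=h]$, and otherwise fail.
> 3. Add $m$ to the entries of $R$ in a uniform $h$-subset of $I$, and return the result.

**Proof of Lemma 12.** We first check that the continuation probabilities are at most 1. In case (a), $\alpha\le\tau/12$ and $\tau\le\sqrt2(1+\gamma)$, while every mass of $G$ is at most $1/(1+\gamma)$.

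In case (b), $\tau\le m\sqrt{2p\lambda}$, and (7) gives $\mathbb P[G\equiv r\ ({\rm mod}\ m)]\le2/m$. For $J\ge1$ we use the standard bound $\mathbb P[H=h]\le(J\beta(1-\beta))^{-1/2}$. It follows by Fourier inversion from $|1-\beta+\beta e^{i\theta}|\le e^{-2\beta(1-\beta)\theta^2/\pi^2}$ on $[-\pi,\pi]$. Thus $\mathbb P[H=h]\le4/\sqrt{(J+1)\lambda}$, which also holds for $J=0$. The continuation probability is at most
$$\frac{8\sqrt2}{12}\cdot\frac{\sqrt{p(J+1)}}{p+1}<1.$$

Next we compute the output law. Step 1 produces each value of $(I,R)$ with $\rho(p+1)/(J+1)$ times its probability under $Y$. In both cases, Step 2 continues with the value $h$ with probability $\alpha\,\mathbb P[H=h]\,\mathbb P[G=r-mh]$. Step 3 draws the $\xi_i$ given that their sum is $h$. So the algorithm returns $x$ with probability
$$\frac{\rho\tau}{12}\,\mathbb P[Y=x]\,\mathbb P[G=t-\|x\|_1].$$
This is the reciprocal of (2) on $B_p(n)$, and zero elsewhere. Summing over $x$ gives the success probability.

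Given $J$, the set $I$ is a uniform $J$-subset. Given $I$, the $R_i$ are independent, and each is a signed truncated geometric variable or a mixture of two. These variables, and $G'$, can each be drawn by inversion in constant time. The subsets, binomial draws, and binomial mass take time $O(p)$. ∎

**Proof of Lemma 13.** Assume first that $|\mathbb ES-t|\le\tau$. By (8), $\mathbb ES\lesssim p\lambda m+\gamma\le\tau^2$. Since $t\ge1$, this forces $\tau\gtrsim1$. As $\gamma\le\tau$, we get $m\le1+\gamma\lesssim\tau$.

Let $D=S-\mathbb ES$. Independence and (8) give
$$\mathbb ED^4\lesssim({\rm Var}\,S)^2+p\lambda m^4+(1+\gamma)^4\lesssim\tau^4.$$
Hölder's inequality gives $\mathbb ED^2\le(\mathbb E|D|)^{2/3}(\mathbb ED^4)^{1/3}$, so $\mathbb E|D|\gtrsim\tau$. We can therefore choose an absolute $c_0\in(0,1]$ with $\mathbb ED_+=\mathbb ED_-\ge2c_0\tau$. By Cauchy–Schwarz,
$$2c_0\tau\le c_0\tau+\sqrt{\mathbb ED^2\cdot\mathbb P[D>c_0\tau]}.$$
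Thus $\mathbb P[D>c_0\tau]\gtrsim1$, and likewise $\mathbb P[D<-c_0\tau]\gtrsim1$. If $|\mathbb ES-t|\le c_0\tau$, both $\mathbb P[S\ge t]$ and $\mathbb P[S\le t]$ are therefore bounded below by an absolute constant.

The laws of $|Y_i|$ and $G$ are log-concave with interval support. Convolution preserves this property (Hoggar, 1974), so the mass function $\pi$ of $S$ is log-concave. It is positive on all nonnegative integers. Let $s^*$ be a mode. Chebyshev's inequality and $\tau\gtrsim1$ give $\pi(s^*)\gtrsim1/\tau$.

If $s^*\le t$, then $\pi(t+i)/\pi(t)\le\pi(s^*+i)/\pi(s^*)$ for all $i\ge0$. Summing over $i$ yields
$$\pi(t)\ge\pi(s^*)\,\mathbb P[S\ge t]\gtrsim1/\tau.$$
If $s^*>t$, the same argument applies to the lower tail.

It remains to find $\gamma$. The law of $S$ is an exponential family in $\log\lambda$, and $\lambda m^2\le\gamma(1+\gamma)$. Hence
$$0<\frac{d\,\mathbb ES}{d\gamma}=\frac{{\rm Var}\,S}{\gamma(1+\gamma)}\lesssim p.$$
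Also $\mathbb ES\ge\gamma$, and $\mathbb ES\to0$ as $\gamma\to0$. So $\mathbb ES=t$ has a unique solution $\gamma^*$, and $t/p\lesssim\gamma^*\le t$.

Bisect $(0,t]$, stopping at the first midpoint with $|\mathbb ES-t|\le c_0\tau$. Because $\tau\ge\gamma$, this happens once $|\gamma-\gamma^*|$ is at most a small constant times $t/p^2$. That takes $O(\log2p)$ steps. Each step takes constant time using the closed forms for geometric sums. ∎

## 10. Proofs From Section 5

**Proof of Lemma 15.** Sum noise in dimension $p$ has mass $q^{g(u)}/((1-q)W_p)$. The triple $(A,u,v)$ therefore has probability proportional to $q^{g(u)+g(v)}$. If it produces $x$, this exponent is $g(x_+)+g(x_-)$.

Every $x$ arises from exactly $2^d$ triples. At a nonzero coordinate, membership in $A$ is forced and there are two choices of sign. At a zero coordinate, there are two choices of membership. The output thus has mass proportional to $q^{g(x_+)+g(x_-)}$. ∎

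**Proof of Lemma 16.** Fix $n\ge1$, and write $S_p$ and $\tau_p$ to show the dimension. Choose $\gamma$ so that $\mathbb ES_p=t$. We use this same $\gamma$, and hence the same $\lambda,\zeta,m$, in each dimension $p'\in\{p_0,p_1\}$.

We have $p/2\le p'\le2p$, so $\tau_{p'}\asymp\tau_p$. By (8),
$$|\mathbb ES_{p'}-t|=|p'-p|\,\mathbb E|Y_1|\lesssim c_1\sqrt p\,\lambda m\lesssim c_1\tau_{p'}.$$
For small enough $c_1$, Lemmas 13 and 12 give $\mathbb P[S_{p'}=t]\gtrsim1/\tau_p\gtrsim\mathbb P[S_p=t]$. By (1),
$$V_{p'}(n)\gtrsim\zeta^{p'-p}V_p(n).$$
The powers of $\zeta$ cancel in the weighted geometric mean, so $V_p(n)\lesssim V_{p_0}(n)^{1-\theta}V_{p_1}(n)^\theta$. This also holds at $n=0$. Multiply by $q^n$, sum over $n$, and apply Hölder's inequality. ∎

**Proof of Lemma 17.** Build a grid by starting at 0 and moving from each point $i$ to
$$\min\big\{\lfloor d/2\rfloor,\ i+\max(1,\lfloor c_1\sqrt i\rfloor)\big\}$$
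until $\lfloor d/2\rfloor$ is reached. Then add the reflections $d-i$. The grid has $O(\sqrt d)$ points, and its gaps have length $O(\sqrt d)$.

Suppose $p$ lies strictly between consecutive grid points $p_0,p_1$. Since $T_p=T_{d-p}$, we may assume $p_1\le d/2$. Then $p_1-p_0\le c_1\sqrt{p_0}$, so Lemma 16 applies at both $p$ and $d-p$.

For $p_0<i<p_1$, the second difference of $\log\binom di$ is at least $-1/i-1/(d-i)\ge-2/p_0$. On $[p_0,p_1]$, this function therefore exceeds its chord by at most $(p_1-p_0)^2/(4p_0)\le1$. Using $U_i\asymp W_i$, we obtain an absolute constant $C$ such that
$$T_p\le C\,T_{p_0}^{1-\theta}T_{p_1}^\theta\le C(T_{p_0}+T_{p_1}).$$

Let $\bar T_p$ be the last expression for $p$ off the grid, and let $\bar T_p=T_p$ on the grid. Computing this piecewise constant function takes time $O(\sqrt d\log^22d)$. Moreover,
$$\sum_p\bar T_p\lesssim\sqrt d\sum_{p\text{ on the grid}}T_p\le\sqrt d\sum_pT_p.$$
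Propose $p$ proportionally to $\bar T_p$, compute $T_p$, and accept with probability $T_p/\bar T_p$. The expected number of proposals is $O(\sqrt d)$, and each takes time $O(\log^22d)$. ∎

## 11. Proofs From Section 6

**Proof of Lemma 19.** The tight sets of any $y\in\Gamma(A)$ form a chain. Indeed, if $I$ and $I'$ are tight, the slacks of the constraints for $I\cup I'$ and $I\cap I'$ sum to $-n|I\setminus I'|\,|I'\setminus I|$, which must be nonnegative.

For $y\in\mathbb Z^A$ and $I\subsetneq A$, put $y'_i=y_i-n|I|$ for $i\in A\setminus I$. We claim that
$$y\in\Gamma(A)\text{ and $I$ is tight}\iff y|_I\in\Gamma(I)\text{ and }y'\in\Gamma(A\setminus I).$$
Both directions use $\binom{a+b}2=\binom a2+\binom b2+ab$. For the forward direction, the slack of $E\subseteq A\setminus I$ under $y'$ equals the slack of $I\cup E$ under $y$. For the converse, a set with $a$ elements in $I$ and $b$ outside it has $y$-sum at least
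$$n\Big(\binom a2+\binom b2+|I|b\Big)\ge n\binom{a+b}2,$$
with equality for the sets $I$ and $A$.

Now let $I$ be tight with $\min A\notin I$. By the equality of slacks and the chain property, $y'$ is anchored exactly when $I$ is the largest tight set omitting $\min A$. This set exists because the empty set is tight.

So every $y\in\Gamma(A)$ splits uniquely into an anchored vector on a block containing $\min A$ and an arbitrary element of $\Gamma(I)$ on the remaining set $I$. That block is the last one in the stated order. Induction on $|A|$ completes the proof. ∎

**Proof of Lemma 20.** Identify $A$ with $[s]$, preserving order. The case $s=1$ is immediate, so let $s\ge2$. Map $y\in\Gamma(A)$ to the residues $u_i=(y_i-y_1)\bmod ns$. The image lies in
$$\mathcal U=\Big\{u\in\{0,\ldots,ns-1\}^s:\ u_1=0,\ \ \sum_iu_i\equiv n\tbinom s2\pmod s\Big\}.$$
The entries $u_2,\ldots,u_{s-1}$ are free and leave $n$ choices for $u_s$. Hence $|\mathcal U|=n^{s-1}s^{s-2}$, and $\mathcal U$ can be sampled uniformly in time $O(s)$. We show that each $u\in\mathcal U$ has exactly one anchored preimage.

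Sort the entries of $u$ as $v_1\le\cdots\le v_s$, remembering their labels and placing label 1 first. Extend the sequence by $v_{j+s}=v_j+ns$, repeating the labels. Define
$$a=\frac1s\Big(\sum_iu_i-n\binom s2\Big)\in\mathbb Z,\qquad \sigma_j=\sum_{i=1}^j\big(v_i-a-n(i-1)\big).$$
The summands have period $s$ and $\sigma_s=0$, so $\sigma$ has period $s$. For $1\le r\le s$, let $y^r$ assign the value $v_{r+j}-nr-a$ to the label in position $r+j$, for $1\le j\le s$. This vector has residues $u$ and coordinate sum $n\binom s2$.

Every preimage $y\in\Gamma(A)$ is one of the $y^r$. To see this, note that its entries lie in $[0,n(s-1)]$. The numbers $y_i-y_1+ns$ thus span an interval that contains $ns$ and has length less than $ns$. Each label has exactly one value $v_j$ in this interval. So these numbers occupy $s$ consecutive positions, including position $s+1$. The coordinate sum then determines the additive constant.

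For $1\le j\le s$, the first $j$ positions of the window hold the $j$ smallest entries of $y^r$. These entries sum to
$$n\binom j2+\sigma_{r+j}-\sigma_r.$$
Therefore $y^r\in\Gamma(A)$ exactly when $r$ minimizes $\sigma$.

In that case, a tight set of size $j$ forces the labels in these first $j$ positions to form a tight set, and the chain property shows that the two sets coincide. Label 1 is in position $s+1$. So $y^r$ is anchored exactly when none of $r+1,\ldots,s$ minimizes $\sigma$. The unique anchored preimage thus comes from the last minimizer in $\{1,\ldots,s\}$.

All steps except sorting take time $O(s)$. All but two entries of $u$ are independent and uniform, so bucket sort with $s$ buckets of width $n$ takes expected time $O(s)$. ∎

Recall that Prüfer codes give a bijection between words of length $d-1$ over $\{0,\ldots,d\}$ and trees on $\{0,\ldots,d\}$. A vertex of degree $c$ appears $c-1$ times in the word. Decoding takes linear time (Wang et al., 2009).

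> **Algorithm 3: Vote Ball Trial**
> 1. Draw $d-1$ independent symbols. Each is 0 with probability $2/(nd+2)$, and is any given $i\in[d]$ with probability $n/(nd+2)$. Decode the word as a tree.
> 2. Delete vertex 0, and let $A_1,\ldots,A_c$ be the vertex sets of the components.
> 3. Continue with probability $d/(2^{c-1}\prod_j|A_j|)$, and otherwise fail.
> 4. Draw a uniform anchored vector on each block, and assemble $y$ by Lemma 19.
> 5. Draw $i$ uniformly from $\{0,\ldots,n\}$, and return $y-i(d-1)\mathbf 1$.

**Proof of Lemma 21.** Write $s_j=|A_j|$. Step 3 is valid because $\prod_js_j\ge\max_js_j\ge d/c\ge d/2^{c-1}$.

By Cayley's formula for rooted trees, a given partition arises from $\prod_js_j^{s_j-1}$ trees. Each has probability $2^{c-1}n^{d-c}/(nd+2)^{d-1}$. By Lemmas 19 and 20, Step 4 produces any given $y\in\Gamma([d])$ with probability
$$\frac{2^{c-1}n^{d-c}\prod_js_j^{s_j-1}}{(nd+2)^{d-1}}\cdot\frac d{2^{c-1}\prod_js_j}\cdot\frac1{n^{d-c}\prod_js_j^{s_j-2}}=\frac d{(nd+2)^{d-1}}.$$
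By (3), each point of $B(n)$ is then returned with probability $1/\hat V(n)$.

The trial always succeeds when the word contains no 0. This has probability $(1+2/(nd))^{-(d-1)}\ge e^{-2}$. One scan of $[d]$ orders the blocks by their minima, and Step 4 takes expected time $O(\sum_js_j)=O(d)$. ∎

## 12. Proofs From Section 7

**Proof of Theorem 4.** Let $L=b+\log2d$. The radii examined while building an envelope have $O(L)$ bits. By (6), the bit length of a proposed radius is $O(L)$ apart from a geometric tail. It therefore suffices to implement the samplers with overhead polynomial in $L'=L+\log(n+2)$, where $n$ is the radius in use. Take all absolute constants in the algorithms to be rational.

*Arithmetic.* The quantities $\Delta,\gamma,\lambda,m,\tau^2$ and the search points are rationals with $O(L')$ bits. Every nonzero probability or weight we need is built from such rationals, $q$, and $1-q$. The operations are positive sums, products, quotients, square roots, and integer powers with $O(L')$-bit exponents. This includes $\zeta$, $\rho$, and $\mathbb ES$, since $\sum_{y\le n}\lambda^y$ and $\sum_{y\le n}y\lambda^y$ can be evaluated by repeated doubling.

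These operations involve no cancellation. Floating-point arithmetic therefore attains any requested relative error $2^{-j}$ at cost ${\rm poly}(L'+j)$ per operation.

*Deterministic comparisons.* Only the two searches branch on inexact values. In the bisection of Lemma 13, compute $\mathbb ES$ to within $c_0\tau/4$, and stop if the computed value is within $c_0\tau/2$ of $t$. When we stop, the required condition holds. When we do not, the computed sign of $\mathbb ES-t$ is correct. The number of steps remains $O(\log2p)$.

In the search of Lemma 10, replace each $\log\hat a_j$ by a rational upper approximation with error at most 1. This only requires larger constants $K$ and $\kappa$. Both searches are deterministic, so $\hat V$, $F$, and $U_p$ remain fixed real numbers with the required properties.

*Random choices.* We make every choice with biased coins. A binomial is a sum of coins. Uniform integers, truncated geometric variables, and envelope pieces are selected by repeatedly halving their range. The envelope tail uses coins of bias $2/3$. The variable $G'$ uses coins of bias $\lambda^m$, and in case (b) their expected number is
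$$1/(1-\lambda^m)\le2(1+\gamma)/m\le2\sqrt p.$$
The expected number of coins in the entire sampler is thus $dL^{O(1)}$.

To flip a coin exactly, reveal the binary digits of a uniform number and refine the bias until their order is certain. More than $j$ digits are needed with probability $O(2^{-j})$. This contributes only a ${\rm poly}(L')$ factor to the expected cost.

Some tables are shared among coins, namely the factorials and the Count grid weights with their sums over dyadic ranges. Building them to $j$ digits costs $d\,{\rm poly}(L+j)$. We rebuild them at doubled precision whenever a coin needs more digits. By a union bound, some coin needs more than $j$ digits with probability at most $dL^{O(1)}2^{-j}$. All rebuilding therefore costs $dL^{O(1)}$ in expectation. ∎

**Proof of Theorem 5.** With unit-cost factorials, binomial masses take constant time, and binomial draws take constant expected time (Devroye, 1986, Section X.4). We use this to run Algorithm 2 without writing down $R$.

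After drawing $J$, split each of the integer ranges $[0,m)$, $[2m,n]$, and $[-n,-1]$ into $O(\log(n+2))$ intervals whose lengths are powers of two. The first range receives $J$ entries of $R$, and the other two together receive $p-J$. Within each of these two groups, the interval counts are multinomial. We draw them as successive binomials.

Within an interval of length $2^a$, the offset of $|R_i|$ from its smallest possible value has mass proportional to $\lambda^y$ on $\{0,\ldots,2^a-1\}$. Its binary digits are therefore independent, and digit $j$ equals 1 with probability $\lambda^{2^j}/(1+\lambda^{2^j})$. For each interval and digit, we draw the binomial number of entries having a 1 in that digit.

These $O(\log^2(n+2))$ counts determine $\|R\|_1$. Step 2 then runs in constant expected time.

Call the counts, together with $h$, the *profile*. It is a function of the vector that Algorithm 2 would return. All vectors in $\{-n,\ldots,n\}^p$ with a given profile have the same $\ell_1$ norm. Hence, given success and the profile, the output is uniform among all vectors with that profile.

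Such a vector can be generated one coordinate at a time by draws without replacement. One urn holds the interval labels, one urn for each interval and digit holds the values of that digit, and one urn holds the $J$ bits $\xi_i$, of which $h$ are 1. We store each urn by its counts, so a coordinate costs $O(\log(n+2))$.

The conditional law is invariant under permuting coordinates. We may therefore assign the next draw to whichever new coordinate is requested, even when requests are adaptive. A balanced search tree stores earlier answers at cost $O(\log2d)$ per query.

By (6), a proposed radius satisfies $\mathbb E\log^2(n+2)=O(\ell^2)$. The same holds for the accepted radius, because trials succeed with constant probability. Building the envelope takes time $O(\log^22d)$, so the total for Sum is $O(\ell^2+Q\ell)$.

For Count, draw $p$ by Lemma 17 and run both Sum trials in this way, restarting as in Section 5.3. One more urn, holding $p$ plus signs and $d-p$ minus signs, decides whether a newly requested coordinate belongs to $A$. Its magnitude is that of the next coordinate of the corresponding Sum vector. Lemma 15 shows that the joint law is correct, and Lemma 17 contributes the additional $O(\sqrt d\log^22d)$ time. ∎
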